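# Noise amplification of optimization dynamics of arbitrary order: high-dimensional lower bounds from zero chains

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider continuous-time algorithms that observe the gradient in isotropic white Gaussian noise. They may be nonlinear, time-varying, randomized, and of any order. We prove that, in high dimension, the accumulated signal-to-noise ratio limits their progress as the iteration count limits discrete-time methods. Every lower bound given by a Lipschitz zero chain carries over, up to universal constants, once the dimension is exponential in the length of the chain. We then determine, up to universal constants, the smallest worst-case time average of the squared gradient norm at the query point over a horizon $T$. For long horizons, and in dimension polynomial in the normalized horizon, it scales as $T^{-4/5}$ for smooth convex functions, $T^{-2/3}$ for Lipschitz monotone operators, and $T^{-1/2}$ for smooth nonconvex functions. Under strong convexity with condition number $\kappa\ge 8$, the first law eventually gives way to $\sqrt{\kappa}\,T^{-1}\log T$. For the function classes, these limits are attained by flows of order at most two with time-varying gains, restarts, and regularization.**

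***Index Terms*— Accelerated gradient flow, Convex and nonconvex optimization, Monotone operators, Noise amplification, Oracle complexity.**

## I. Introduction

The limits of discrete-time first-order methods are usually established with zero chains, which are problems on which each gradient evaluation uncovers at most one new coordinate [1]–[3]. Differential equations are a useful model for such methods [4], but this argument does not apply to them. A flow evaluates infinitely many gradients in any time interval, and rescaling time makes it arbitrarily fast.

Muehlebach and Jordan [5] fixed the time scale by normalizing the gain on the gradient. They found that dynamics of order $n$ can converge at the rate $\kappa^{-1/n}$, where $\kappa$ is the condition number. They recovered the classical rate $1/\sqrt\kappa$ for smooth autonomous systems whose linearization has bounded eigenvalues. Noise imposes a different restriction, studied for two-step methods in [6], [7]. For linear flows of order $n$ on quadratic problems, Samuelson, Mohammadi, and Jovanović [8] bounded the product of settling time and steady-state variance from below by a multiple of $\kappa^2/n$. This bound weakens as the order grows. It leaves open whether noise imposes a limit on all dynamics, and what that limit is beyond quadratic problems.

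In this paper, we show that noise supplies the missing unit of computation. For isotropic white Gaussian noise in high dimension, an algorithm that has accumulated a signal-to-noise ratio $\mathcal E$ can have uncovered only $O(1+\mathcal E)$ coordinates of a suitably embedded Lipschitz zero chain. No structure or time normalization is imposed on the algorithm. The required dimension is exponential in the length of a general chain and polynomial for the chains that we construct. From these chains we obtain matching lower and upper bounds on the mean-square gradient along the trajectory for convex, monotone, and nonconvex problems.

Several lines of work are related.

- Lower bounds for randomized methods with exact gradients [3], [9]–[11] count rounds, which are unlimited in our setting.
- The cumulative cost of the queries was studied for scalar stochastic approximation by Lai and Robbins [12]. Information-theoretic bounds for Gaussian oracles appear in [13].
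- For smooth convex functions, the *final output* can have squared gradient norm of order $1/T$, up to logarithms [14]. We show that, in high dimension, the *average over the queries* cannot decay faster than $T^{-4/5}$.
- For nonconvex functions, stochastic gradient descent attains the average $T^{-1/2}$ [15]. Matching lower bounds, which hold even for the best iterate, are known for that method under Gaussian noise [16] and for all methods under noise tailored to the objective [17]. Our bound concerns the average, and it holds for all methods under Gaussian noise.

Our proof uses random rotations and dead zones as in [3], [9]. It also uses a recursion between information and overlap, an idea that appears in [18] for eigenvector computation. The new ingredients are a transverse restoring force, which makes poorly aimed queries expensive, and a sequence of stopping times that replaces the rounds.

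The remainder of the paper is organized as follows. Section II describes the model. Section III states the results, and Section IV discusses their scope. The Appendix contains the proofs.

## II. Motivation and background

The dynamics studied in [8] are

$$
z^{(n)}+\sum_{k=0}^{n-1}\beta_k z^{(k)}+\alpha\nabla f(x)=w,\qquad x=\sum_{k=0}^{n-1}\gamma_k z^{(k)},\tag{1}
$$

where $w$ is white noise and $x$ is the query point. For the parameters that yield the rate $\rho=\kappa^{-1/n}$, we have $x=(1+\rho^{-1}\,\mathrm d/\mathrm dt)^{n-1}z$, and (1) reduces to $\rho^{n-1}\dot x=-\alpha\nabla f(x)+w$; compare the factorization in [5]. Thus $x$ follows a high-gain gradient flow, and $z$ is a filtered copy of $x$. We therefore measure noise amplification at the query point, where output filtering cannot conceal it.

### A. Algorithms driven by noisy gradients

Let $F\colon\mathbb R^d\to\mathbb R^d$ be a Lipschitz vector field, such as $F=\nabla f$. An algorithm selects queries $x_t$ and observes

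$$
\mathrm dY_t=F(x_t)\,\mathrm dt+\frac{\sigma}{\sqrt d}\,\mathrm dW_t .\tag{2}
$$

Here $W$ is a standard Brownian motion in $\mathbb R^d$, so $\sigma^2$ is the total noise intensity. The query $x_t$ is any progressively measurable function of past observations and an independent random seed $\omega$. At a stopping time $T$, the algorithm returns a point $\hat x$ computed from the same data. We require only that (2) have a solution for which $T$ and $\int_0^T\|x_t\|^2\mathrm dt$ are almost surely finite.

This model includes (1) with Gaussian noise for every order and all parameters. By holding each query for one unit of time, it also includes every discrete-time method with independent $N(0,\sigma^2I/d)$ gradient errors.

### B. Performance metrics and problem classes

The accumulated signal-to-noise ratio and, for deterministic $T$, the noise amplification are

$$
\mathcal E:=\frac1{\sigma^2}\int_0^T\|F(x_t)\|^2\,\mathrm dt,\qquad
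J:=\frac1T\int_0^T\mathbb E\|F(x_t)\|^2\,\mathrm dt=\frac{\sigma^2}{T}\,\mathbb E[\mathcal E].\tag{3}
$$

Like the quantity bounded in [8], $\mathbb E[\mathcal E]$ is a product of a time and a mean-square error. Here the error is the gradient at the query point, and the horizon is finite.

We consider three classes of $L$-Lipschitz fields.

- The *monotone* class $\mathcal M$ consists of fields that have a zero $x^\star$ with $\|x^\star\|\le R$ and satisfy $(F(x)-F(x'))^T(x-x')\ge m\|x-x'\|^2$. We allow $m=0$, in which case $\kappa:=L/m=\infty$.
- The *convex* class $\mathcal C$ consists of the gradient fields in $\mathcal M$.
- The *nonconvex* class $\mathcal N$ consists of fields $\nabla f$ with $f(0)-\inf f\le\Delta$.

The normalized horizon is $\bar T:=L^2R^2T/\sigma^2$ for $\mathcal M$ and $\mathcal C$, and $\bar T:=L\Delta T/\sigma^2$ for $\mathcal N$. Replacing $F$ by $a_1F(\cdot/a_2)$ and $\sigma$ by $a_1\sigma$ leaves $\mathcal E$, $\bar T$, and $\kappa$ unchanged. In proofs, we may therefore assign any convenient values to $(L,R)$ or $(L,\Delta)$.

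### C. Zero chains

For $y\in\mathbb R^N$, let $y_{\le k}$ be the vector obtained by setting all coordinates after the $k$th to zero. The vectors $y_{<k}$, $y_{>k}$, and $y_{\ge k}$ are defined similarly. A map $H\colon\mathbb R^N\to\mathbb R^N$ is a *zero chain* [3] if

$$
y_{\ge k}=0\ \Longrightarrow\ H_{>k}(y)=0,\qquad k=1,\dots,N .
$$

A method that starts at the origin and moves in the span of the observed values of $H$ satisfies $y_{>K}=0$ after $K$ iterations. Classical lower bounds follow by showing that all such points are poor solutions.

Let $V=[v_1\ \cdots\ v_N]\in\mathbb R^{d\times N}$ have orthonormal columns, and write

$$
y:=V^Tx,\qquad x_\perp:=x-Vy,\qquad r:=\|x\| .
$$

We embed an $L$-Lipschitz zero chain in $\mathbb R^d$ by

$$
F_V(x)=VH(y)+Lx_\perp .\tag{4}
$$

If $H=\nabla h$, then $F_V$ is the gradient of $f_V(x)=h(y)+\frac L2\|x_\perp\|^2$. The embedding preserves the Lipschitz constant, the modulus of monotonicity, the distance from the origin to the solution, and the initial objective gap.

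To obtain bounds in polynomial dimension, we use a more general notion that allows a dead zone.

*Definition 1:* Let $\ell\ge1$ and $\eta\in[0,1]$. An *$(\ell,\eta)$-chain* is a family of Lipschitz fields

$$
F_V(x)=\lambda(y,r)\,x-V\phi(y,r),\tag{5}
$$

where $\lambda(y,r)\in[1,\ell]$ and $\phi(y,r)\in\mathbb R^N$ are measurable functions on $\{\|y\|\le r\}$ with two properties.

- (C1) $\;r\,|\lambda(y,r)-\lambda(y',r)|+\|\phi(y,r)-\phi(y',r)\|\le\ell\,\|y-y'\|$.
- (C2) For $k=1,\dots,N$, if $\|y_{\ge k}\|\le\eta r$, then $\phi_{>k}(y,r)=0$ and $(\lambda,\phi)(y,r)=(\lambda,\phi)(y_{\le k},r)$.

After division by $L$, the field (4) is a $(2,0)$-chain with $\lambda=1$ and $\phi=y-H(y)/L$.

## III. Main results

In this section, we first bound the progress of an arbitrary algorithm along a chain. We then determine the optimal noise amplification for the three problem classes. All proofs are given in the Appendix.

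In Theorem 1, the algorithm may know everything about the problem except $V$.

*Theorem 1:* For every $\ell\ge1$, there are constants $c,C>0$ with the following property. Consider an $(\ell,\eta)$-chain, let $1\le K<N$, and define

$$
\epsilon:=\inf\{\|F_V(x)\|:\ y_{>K}=0\}.
$$

Suppose that

$$
d\ \ge\ CN\min\{2^K,\eta^{-2}\},\tag{6}
$$

and draw $V$ uniformly at random. Then, for every algorithm, with probability at least $1-\mathrm e^{-N}$, at least one of the following holds:

(a) $\mathcal E\ge cK$;

(b) $\epsilon^2T\le K\sigma^2$ and $\|\hat y_{>K}\|\le\|\hat x_\perp\|/10$, where $\hat y:=V^T\hat x$.

To learn about $v_{k+1}$, an algorithm needs queries that overlap with $v_k$ or later directions. While these directions are poorly known, such an overlap comes with a much larger transverse component, which contributes to $\mathcal E$. The proof shows that the overlaps decay geometrically ahead of a front that moves at bounded speed on the clock $\mathcal E$.

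*Corollary 1:* There are universal constants $c,C>0$ with the following property. Let $H$ be an $L$-Lipschitz zero chain, let $1\le K<N$ and $d\ge CN2^K$, and let $F_V$ be given by (4) with uniformly random $V$. For every algorithm, with probability at least $1-\mathrm e^{-N}$, either $\mathcal E\ge cK$ or all of the following hold:

$$
\begin{aligned}
\|F_V(\hat x)\|&\ge0.99\,\|H(\hat y_{\le K})\|,\\
\|\hat x-Vy^\star\|&\ge0.99\,\|\hat y_{\le K}-y^\star\|&&\text{for every }y^\star\in\mathbb R^N,\\
f_V(\hat x)&\ge h(\hat y_{\le K+1})&&\text{if }H=\nabla h .
\end{aligned}
$$

Thus every lower bound on the gradient norm, distance, or objective value that comes from a Lipschitz zero chain holds in continuous time, with $\mathcal E$ in place of the iteration count.

For example, consider Nesterov's quadratic function [2] with $\kappa$ bounded away from one. In sufficiently high dimension, reducing the distance to the minimizer by a small factor $\varepsilon$ requires $\mathcal E=\Omega(\sqrt\kappa\log(1/\varepsilon))$. This recovers the $\sqrt\kappa$ barrier without the structural assumptions of [5]. It also gives a tradeoff between time and noise amplification for (1) with a constant that does not depend on $n$.

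We next turn to a fixed horizon. Define

$$
\Lambda:=\begin{cases}
\min\big\{\bar T^{1/5},\ \sqrt\kappa\,\log(2+\bar T/\kappa^{5/2})\big\}&\text{for }\mathcal C,\\[2pt]
\min\big\{\bar T^{1/3},\ \kappa\log(2+\bar T/\kappa^{3})\big\}&\text{for }\mathcal M,\\[2pt]
\bar T^{1/2}&\text{for }\mathcal N .
\end{cases}\tag{7}
$$

*Theorem 2:* There are universal constants $c,C>0$ with the following property. Let $\bar T\ge C$ and $d\ge C\bar T^{4/3}$. For $\mathcal C$ and $\mathcal M$, let $8\le\kappa\le\infty$. Then, for each of the three classes and every algorithm, the class contains a field for which

$$
J\,T\ \ge\ c\,\sigma^2\Lambda .
$$

*Theorem 3:* There is a universal constant $C$ with the following property. For each of the three classes, every $\bar T\ge1$, and every $d$, there is an algorithm, depending only on $\sigma$, $T$, and the parameters of the class, that satisfies

$$
J\,T\ \le\ C\sigma^2\Lambda
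$$

for all fields in the class.

In particular, under the assumptions of Theorem 2 and with $m=0$, the optimal worst-case noise amplification is, up to universal constants,

$$
\Big(\frac{\sigma^2\sqrt{LR}}{T}\Big)^{4/5}\ \text{for }\mathcal C,\qquad
\Big(\frac{\sigma^2LR}{T}\Big)^{2/3}\ \text{for }\mathcal M,\qquad
\Big(\frac{\sigma^2L\Delta}{T}\Big)^{1/2}\ \text{for }\mathcal N .
$$

These three laws have a common form. The noiseless iteration counts for reaching $\|F\|\le\epsilon$ are of order $K(\epsilon)=\sqrt{LR/\epsilon}$, $LR/\epsilon$, and $L\Delta/\epsilon^2$, respectively. In each case, the optimal $J$ is of order $\epsilon^2$, where $\epsilon$ solves $\epsilon^2T=\sigma^2K(\epsilon)$.

The algorithms in Theorem 3 are assembled from known components. For $\mathcal N$, we use gradient flow, as in [15]. For $\mathcal C$, we use a second-order flow modeled on the continuized Nesterov method [19]. For $\mathcal M$, we use the extragradient method [20]. The last two are combined with restarts and recursive regularization [21]–[23]. In the regime of Theorem 2, additional momentum terms and nonlinear feedback can improve on these algorithms by at most a constant factor.

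## IV. Concluding remarks

Under isotropic white Gaussian noise, lower bounds from Lipschitz zero chains apply to continuous-time algorithms of every order in high dimension. The accumulated signal-to-noise ratio takes the place of the iteration count. For convex, monotone, and nonconvex problems, the resulting bounds on the mean-square gradient along the trajectory are tight up to universal constants.

These bounds concern the gradient at the query points. They do not bound the time needed to produce an accurate output when large gradients along the way carry no cost. We have not optimized the constants, and we do not know the smallest dimension in which Theorem 2 holds.

## Appendix

### A. Proof of Theorem 1

*Proof:* Decreasing $\eta$ preserves (C2). After adjusting $C$, we may therefore assume that $\eta\le1/(6\ell)$ and $d\ge2N$. We write $F=F_V$ and set

$$
b:=\frac1{200\ell^2},\qquad\delta:=b^2 .
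$$

*Step 1: Truncated fields.* Let $P_k:=I-\sum_{i\le k}v_iv_i^T$, so that $\|P_kx\|^2=\|x_\perp\|^2+\|y_{>k}\|^2$. Define

$$
\begin{aligned}
F_k(x)&:=\lambda(y_{\le k},r)\,x-V\phi_{\le k}(y_{\le k},r),\\
G_k(x)&:=\big(\|F_k(x)\|^2+\|\phi_{>k}(y_{\le k},r)\|^2\big)^{1/2},\\
u_k(x)&:=\|y_{>k}\|^2\,\mathbf 1\{\|y_{>k}\|>\eta\|P_kx\|\}.
\end{aligned}
$$

Both $F_k$ and $G_k$ depend on $V$ only through $v_1,\dots,v_k$. We claim that, for $1\le k\le K$,

$$
G_k\ge\epsilon,\qquad G_k\ge\|P_kx\|\ge\|y_{>k}\|,\tag{8a}
$$

$$
\|F-F_k\|\le2\ell\,G_k,\tag{8b}
$$

$$
\|F-F_k\|^2\le2\ell^2u_{k-1},\tag{8c}
$$

$$
G_k^2\le4\|F\|^2+36\ell^2u_k .\tag{8d}
$$

To prove (8a), choose an orthonormal frame $V'$ with the same first $k$ columns as $V$ and with its other columns orthogonal to $x$. Then $G_k(x)=\|F_{V'}(x)\|$. This is at least $\epsilon$, because $\epsilon$ does not depend on the frame. The remaining inequalities follow from $P_kF_k(x)=\lambda(y_{\le k},r)P_kx$ and $\lambda\ge1$.

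Next, let $p:=\phi_{>k}(y_{\le k},r)$. By (C1),

$$
F=F_k-Vp+e,\qquad\|e\|\le\ell\|y_{>k}\| .\tag{9}
$$

Since $\|p\|\le G_k$, inequality (8b) follows from (8a).

By (C2), $\phi_{>k}(y_{<k},r)=0$, and hence $\|p\|\le\ell|y_k|$ by (C1). Thus $\|F-F_k\|^2\le2\ell^2\|y_{\ge k}\|^2$. If $\|y_{\ge k}\|\le\eta\|P_{k-1}x\|$, then $\|y_{\ge k}\|\le\eta r$, and (C2) gives $F=F_k$. This proves (8c).

Finally, write $F_k=F_k'+\lambda(y_{\le k},r)Vy_{>k}$, where $F_k'$ is orthogonal to $v_{k+1},\dots,v_N$. Using (9),

$$
G_k\le\|F_k'-Vp\|+\ell\|y_{>k}\|\le\|F\|+3\ell\|y_{>k}\| .
$$

Since $\|y_{>k}\|^2\le u_k+\eta^2G_k^2$, we obtain $G_k^2\le2\|F\|^2+18\ell^2u_k+G_k^2/2$. This is (8d).

*Step 2: Stages.* Set $\tau_0:=0$. For $j=1,\dots,K$, let

$$
\tau_j:=T\wedge\inf\Big\{t\ge\tau_{j-1}:\ \int_{\tau_{j-1}}^tG_j(x_{t'})^2\,\mathrm dt'\ge\delta\sigma^2\Big\}.
$$

The stopping time $\tau_j$ is a function of $(v_1,\dots,v_j,\omega,Y)$. We call $[\tau_{j-1},\tau_j]$ the $j$th stage. For $1\le j\le k\le K$, define

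$$
Z_{j,k}:=\frac1{\delta\sigma^2}\int_{\tau_{j-1}}^{\tau_j}u_k(x_t)\,\mathrm dt,\qquad
D_{j,k}:=\frac1{\sigma^2}\int_0^{\tau_j}\|F(x_t)-F_k(x_t)\|^2\,\mathrm dt,
$$

and let $b_{j,k}:=b\,2^{j-k}$. We will show that, with high probability, $Z_{j,k}\le b_{j,k}$ for all these pairs.

*Step 3: Change of measure.* Fix $j\le k$. In stage $i\le j$, we have $\|F-F_k\|\le2\ell G_i$. This follows from (8b) if $i=k$, and from (8a) and (8c) if $i<k$. We also have $\|F\|\le3\ell G_i$. Hence the integrals of $\|F\|^2$ and $\|F_k\|^2$ over $[0,\tau_j]$ are bounded by a deterministic constant, and Novikov's condition holds.

Let $\mathbb P_0$ be the law under which $\sqrt d\,Y/\sigma$ is a standard Brownian motion independent of $(V,\omega)$. For a field $\Phi$, set

$$
\mathcal L(\Phi):=\exp\Big(\frac d{\sigma^2}\int_0^{\tau_j}\Phi(x_t)^T\mathrm dY_t-\frac d{2\sigma^2}\int_0^{\tau_j}\|\Phi(x_t)\|^2\,\mathrm dt\Big).
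$$

By Girsanov's theorem, the true law $\mathbb P$ of $(V,\omega,Y_{\cdot\wedge\tau_j})$ has density $\mathcal L(F)$ with respect to $\mathbb P_0$. Likewise, $\mathcal L(F_k)$ is the density of a probability measure $\mathbb Q$. Under $\mathbb P$,

$$
\log\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=M+\frac d2D_{j,k},\qquad
M:=\frac{\sqrt d}{\sigma}\int_0^{\tau_j}(F-F_k)(x_t)^T\mathrm dW_t .
$$

The variable $\exp(M-\frac d2D_{j,k})$ has mean one, so it exceeds $\mathrm e^{4N}$ with probability at most $\mathrm e^{-4N}$. Therefore, for every event $A$ determined by $(V,\omega,Y_{\cdot\wedge\tau_j})$,

$$
\mathbb P\big(A\cap\{D_{j,k}\le b_{j,k}/16\}\big)\le\mathrm e^{-4N}+\mathrm e^{4N+d\,b_{j,k}/16}\,\mathbb Q(A).\tag{10}
$$

*Step 4: Overlaps under $\mathbb Q$.* Neither $\tau_j$ nor $\mathcal L(F_k)$ involves $v_{k+1},\dots,v_N$. Under $\mathbb Q$, condition on $(v_1,\dots,v_k,\omega,Y_{\cdot\wedge\tau_j})$. This fixes the first $j$ stages and their queries, while $v_{k+1},\dots,v_N$ remain a uniformly random orthonormal frame in the range of $P_k$.

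For a fixed $x$ with $P_kx\ne0$, let $\xi(x):=\|y_{>k}\|^2/\|P_kx\|^2$. The product of $\xi(x)$ and an independent $\chi^2_{d-k}$ variable has the $\chi^2_{N-k}$ distribution. Jensen's inequality and $d-k\ge d/2$ give

$$
\mathbb E_{\mathbb Q}\,\mathrm e^{d\,\xi(x)/8}\le\mathbb E\,\mathrm e^{\chi^2_{N-k}/4}=2^{(N-k)/2}\le\mathrm e^N .\tag{11}
$$

Consider the measure $\nu(\mathrm dt):=\|P_kx_t\|^2\,\mathrm dt/(\delta\sigma^2)$ on the $j$th stage. It is fixed by the conditioning. Its mass is at most one, because $\|P_kx\|\le\|P_jx\|\le G_j$. Moreover,

$$
Z_{j,k}=\int\xi(x_t)\,\mathbf 1\{\xi(x_t)>\eta^2\}\,\nu(\mathrm dt).
$$

Jensen's inequality and (11) yield $\mathbb E_{\mathbb Q}\,\mathrm e^{dZ_{j,k}/8}\le\mathrm e^N$. Since $\xi\le1$, inequality (11) also yields $\mathbb E_{\mathbb Q}Z_{j,k}\le\mathrm e^{N-d\eta^2/8}$. Applying Markov's inequality to each of these bounds,

$$
\mathbb Q(Z_{j,k}>b_{j,k})\le b_{j,k}^{-1}\exp\Big(N-\frac d8\max\{b_{j,k},\eta^2\}\Big).
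$$

We substitute this into (10) and use $b_{j,k}\ge b\,2^{-K}$. For sufficiently large $C$ in (6),

$$
\begin{aligned}
\mathbb P\big(Z_{j,k}>b_{j,k},\ D_{j,k}\le b_{j,k}/16\big)
&\le\mathrm e^{-4N}+\frac{2^K}{b}\exp\Big(5N-\frac d{16}\max\{b\,2^{-K},\eta^2\}\Big)\\
&\le2\mathrm e^{-4N}.
\end{aligned}\tag{12}
$$

For the output, take $j=k=K$ and $\hat A:=\{\tau_K=T,\ \|\hat y_{>K}\|^2>b\|P_K\hat x\|^2\}$. On $\{\tau_K=T\}$, the point $\hat x$ is fixed by the conditioning. Thus (11) gives $\mathbb Q(\hat A)\le\mathrm e^{N-db/8}$, and (10) gives

$$
\mathbb P\big(\hat A\cap\{D_{K,K}\le b/16\}\big)\le2\mathrm e^{-4N}.\tag{13}
$$

*Step 5: Induction.* There are at most $N^2$ events in (12) and (13). With probability at least $1-2N^2\mathrm e^{-4N}\ge1-\mathrm e^{-N}$, none of them occurs. In that case, we prove by induction on $k$ that

$$
D_{j,k}\le b_{j,k}/16\quad\text{and}\quad Z_{j,k}\le b_{j,k}\qquad\text{for all }j\le k .\tag{14}
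$$

In the stages $i<k$, we use (8c) and the induction hypothesis; there are no such stages when $k=1$. In stage $k$, we use (8b). This gives

$$
\begin{aligned}
D_{j,k}&\le2\ell^2\delta\sum_{i\le\min\{j,k-1\}}b\,2^{i-k+1}+4\ell^2\delta\,\mathbf 1\{j=k\}\\
&\le8\ell^2\delta\,b_{j,k}+4\ell^2\delta\,\mathbf 1\{j=k\}\ \le\ 12\ell^2b\,b_{j,k}\ \le\ b_{j,k}/16 .
\end{aligned}
$$

Because the event in (12) does not occur, $Z_{j,k}\le b_{j,k}$. This proves (14).

*Step 6: Conclusion.* Suppose that $\tau_K<T$. Then $G_j^2$ integrates to exactly $\delta\sigma^2$ over the $j$th stage, for every $j$. By (8d) and (14),

$$
\delta\sigma^2\le4\int_{\tau_{j-1}}^{\tau_j}\|F(x_t)\|^2\,\mathrm dt+36\ell^2b\,\delta\sigma^2 .
$$

Since $36\ell^2b=0.18$, each stage contributes at least $\delta/5$ to $\mathcal E$. Hence (a) holds with $c=\delta/5$.

Suppose instead that $\tau_K=T$. Then (8a) gives $\epsilon^2T\le K\delta\sigma^2\le K\sigma^2$. By (14) and the exclusion of the event in (13), $\hat A$ does not occur. Thus $\|\hat y_{>K}\|^2\le b\|\hat x_\perp\|^2/(1-b)\le\|\hat x_\perp\|^2/100$, and (b) holds. ∎

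### B. Proof of Corollary 1

*Proof:* Apply Theorem 1 to $F_V/L$ with noise level $\sigma/L$, and suppose that (b) holds. By the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\|H(\hat y_{\le K})\|&\le\|H(\hat y)\|+L\|\hat x_\perp\|/10\le\sqrt{1.01}\,\|F_V(\hat x)\|,\\
\|\hat y_{\le K}-y^\star\|&\le\|\hat y-y^\star\|+\|\hat x_\perp\|/10\le\sqrt{1.01}\,\|\hat x-Vy^\star\| .
\end{aligned}
$$

Since $H_{>K+1}(\hat y_{\le K})=0$, we have $\|H_{>K+1}(\hat y_{\le K+1})\|\le L|\hat y_{K+1}|$. If $H=\nabla h$, it follows that

$$
h(\hat y)\ge h(\hat y_{\le K+1})-L|\hat y_{K+1}|\,\|\hat y_{>K+1}\|-\frac L2\|\hat y_{>K+1}\|^2\ge h(\hat y_{\le K+1})-L\|\hat y_{>K}\|^2 .
$$

Adding $\frac L2\|\hat x_\perp\|^2$ and using (b) completes the proof. ∎

### C. Proof of Theorem 2

*Proof:* For each class, we construct a chain in that class with a universal $\ell$, with $K\ge c\Lambda$, and with $\epsilon^2T>K\sigma^2$. The last inequality excludes alternative (b) of Theorem 1. The average of $\mathbb E[\mathcal E]$ over $V$ is then at least a universal multiple of $\Lambda$, and so is its value for some $V$.

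*Classes $\mathcal C$ and $\mathcal M$: parameters.* Normalize $L=R=2$, so that $\bar T=16T/\sigma^2$. Let $a=1/2$ for $\mathcal C$ and $a=1$ for $\mathcal M$, and define

$$
\mu:=\max\{2/\kappa,\ \bar T^{-1/(2+a)}\},\qquad
U:=\bar T\mu^{2+a},\qquad
K:=\lfloor c_0\,\mu^{-a}\log(2+U)\rfloor ,
$$

where $c_0$ is a small universal constant. We have $U\ge1$, and $\mu\le1/4$ once $\bar T\ge64$. Either value of $\mu$ gives $\mu^{-a}\log(2+U)\ge\Lambda/2$. Moreover, $\Lambda$ is at least a universal multiple of $\log\bar T$. For large $\bar T$, we thus have $K\ge1$ and $K\ge c\Lambda$. Since $\mu^{-a}=(\bar T/U)^{a/(2+a)}$, we also have $K=O(\bar T^{1/3})$.

Let $\theta:=1-2\mu$. For $\mathcal M$, set $s:=\theta$. For $\mathcal C$, set $s:=(1-\sqrt{2\mu})/(1+\sqrt{2\mu})$, so that $\theta=4s/(1+s)^2$. In both cases, $s\ge\exp(-4\mu^a)$. For sufficiently small $c_0$,

$$
144\,K\mu^{-2}s^{-2K}\le144\,c_0\,\mu^{-2-a}(2+U)^{8c_0}\log(2+U)<\mu^{-2-a}U=\bar T .\tag{15}
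$$

Set $N:=2K$ and $\eta:=\mu s^K/(8\sqrt N)$. By (15), $N\eta^{-2}=O(K\bar T)=O(\bar T^{4/3})$, so (6) holds.

*Classes $\mathcal C$ and $\mathcal M$: the fields.* Let $\chi_r(t):=\operatorname{sign}(t)\max\{|t|-\eta r,0\}$ act entrywise, and let $q>0$ be chosen below. For $\mathcal M$, let $S$ be the shift with $Se_j=e_{j+1}$ and $Se_N=0$, and take

$$
\lambda=1,\qquad\phi=qe_1+\theta S\chi_r(y).
$$

For $\mathcal C$, define $B$ by $(By)_j=(y_j+y_{j+1})/2$ for $j<N$ and $(By)_N=\sqrt{1+s}\,y_N/2$. The symmetric matrix $B^TB$ has nonnegative entries and row sums at most one, so $\|B\|\le1$. Take

$$
f(x)=\tfrac12r^2-qy_1-\tfrac\theta2\|\chi_r(By)\|^2 .
$$

Its gradient has the form (5), with

$$
\lambda=1+\theta\eta\|\chi_r(By)\|_1/r,\qquad\phi=qe_1+\theta B^T\chi_r(By),
$$

and $\lambda=1$ at $r=0$.

In both cases, $1\le\lambda\le2$ and (C1) holds with $\ell=2$. If $\|y_{\ge k}\|\le\eta r$, then the entries of $\chi_r(y)$ and $\chi_r(By)$ with index at least $k$ vanish, both at $y$ and at $y_{\le k}$. The other entries depend only on $y_{\le k}$ and contribute only to $\phi_{\le k}$. This proves (C2).

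As functions of $x$, both $\chi_r(y)$ and $\chi_r(By)$ are $(1+\eta\sqrt N)$-Lipschitz. The scalar $\|\chi_r(By)\|_1$ is $2\sqrt N$-Lipschitz and at most $\sqrt N r$, so $\|\chi_r(By)\|_1\,x/r$ is $3\sqrt N$-Lipschitz. It follows that $x-F_V(x)$ has Lipschitz constant at most

$$
\theta(1+4\eta\sqrt N)\le1-\mu .
$$

Hence $F_V$ is $2$-Lipschitz and $\mu$-strongly monotone, with $\mu\ge2/\kappa=m$.

If $\eta$ is replaced by zero, the field becomes affine. Direct substitution shows that its zero is $x^\circ=Vy^\circ$, with $y_j^\circ$ proportional to $s^j$. Choose $q$ so that $\|y^\circ\|=1$. Then

$$
\|y^\circ_{>K}\|^2=\frac{s^{2K}}{1+s^{2K}}\ge\frac{s^{2K}}2 .
$$

The actual field satisfies $\|F_V(x^\circ)\|\le2\eta\sqrt N$. Its zero $x^\star$ therefore satisfies $\|x^\star-x^\circ\|\le s^K/4$. In particular, $\|x^\star\|\le R$, and $F_V$ belongs to the class. If $y_{>K}=0$, then

$$
\|F_V(x)\|\ge\mu\|x-x^\star\|\ge\mu\big(\|y^\circ_{>K}\|-s^K/4\big)\ge\mu s^K/3 .
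$$

Together with (15), this gives $\epsilon^2T\ge\mu^2s^{2K}\bar T\sigma^2/144>K\sigma^2$.

*Class $\mathcal N$.* We use a confined variant of the chain in [3]. Let $\Psi$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $g(t):=2\pi+4\arctan t$, so that $0<g<4\pi$, $g'>0$, and $g'\ge2$ on $[-1,1]$. With $y_0:=1$, define

$$
\psi(y):=\sum_{j=1}^N\Psi(y_{j-1})\,g(y_j).
$$

For a universal $C_1\ge1$, we have $0\le\psi\le4\pi N$, $\|\nabla\psi\|\le C_1\sqrt N$, and $\|\nabla^2\psi\|\le C_1$. The last bound holds because the Hessian is tridiagonal with bounded entries.

Let $X:=2C_1\sqrt N$ and $\zeta(r):=1-\Psi(r/(2X))$, and take

$$
f(x)=\tfrac12r^2-\zeta(r)\psi(y).
$$

Its gradient has the form (5), with $\lambda=1-\psi\zeta'/r\ge1$ and $\phi=\zeta\nabla\psi$. The derivatives of $\zeta$ are supported on $[X,2X]$, with $|\zeta'|=O(1/X)$ and $|\zeta''|=O(1/X^2)$. Hence there is a universal $\ell$ such that $\lambda\le\ell$, $\|\nabla^2f\|\le\ell$, and (C1) holds. Also, $f(0)-\inf f\le4\pi N$.

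Property (C2) holds with $\eta=1/(4X)$. Indeed, if $r\ge2X$, then $(\lambda,\phi)=(1,0)$. Otherwise, $\|y_{\ge k}\|\le\eta r$ implies $|y_j|\le1/2$ for all $j\ge k$. The terms of $\psi$ with index greater than $k$ then vanish together with their gradients.

Let $K:=N-1$, and suppose that $y_N=0$. If $r>X$, then $\|\nabla f(x)\|\ge r-C_1\sqrt N\ge1$. If $r\le X$, let $j\ge1$ be the first index with $y_j<1$. Then $\Psi(y_{j-1})=1$, and

$$
v_j^T\nabla f(x)\le y_j-g'(y_j)\le-1 .
$$

Thus $\epsilon\ge1$.

Finally, choose $N:=\lfloor(\bar T/(4\pi\ell))^{1/2}\rfloor$ and normalize $L=\ell$ and $\Delta=4\pi N$. Then $T=\bar T\sigma^2/(4\pi\ell N)\ge N\sigma^2>K\sigma^2$. For large $\bar T$, we have $K\ge1$ and $K\ge c\bar T^{1/2}$. Condition (6) holds because $N\eta^{-2}=O(N^2)=O(\bar T)$. ∎

### D. Proof of Theorem 3

If $\nabla f$ is $L$-Lipschitz, Itô's formula gives an upper bound on $\mathrm df$ with the Hessian replaced by $LI$, as can be seen by mollifying $f$. The systems below have Lipschitz coefficients, so their stochastic integrals have mean zero. We first show how to halve the distance to the solution.

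*Lemma 1:* Let $F$ be $L$-Lipschitz and $m$-strongly monotone with $m>0$. Let $a=1/2$ if $F$ is a gradient, and let $a=1$ in general. Suppose that $\mathbb E\|x_0-x^\star\|^2\le R^2$, where $x_0$ and $F$ may depend on earlier observations. There is an algorithm of deterministic duration, depending only on $(m,L,R,\sigma)$, that starts at $x_0$, satisfies $\mathbb E[\mathcal E]\le C\kappa^a$, and returns $\hat x$ with $\mathbb E\|\hat x-x^\star\|^2\le R^2/4$.

*Proof:* Suppose first that $F=\nabla f$. Set $\varpi:=R^2/(8\sigma^2\sqrt\kappa)$, and let $A$ solve $\dot A=\varpi\sqrt{L/A}$ with $A(0)=1/L$. Starting from $x=z=x_0$, run

$$
\mathrm dx=\frac{\dot A}{A}(z-x)\,\mathrm dt-\frac{\varpi}{A}\,\mathrm dY,\qquad\mathrm dz=-\dot A\,\mathrm dY\tag{16}
$$

until $A=16/m$, and return $x$. The function $\mathcal V:=A(f(x)-f(x^\star))+\frac12\|z-x^\star\|^2$ has initial mean at most $R^2$. Its drift is at most

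$$
\dot A\big(f(x)-f(x^\star)-\nabla f(x)^T(x-x^\star)\big)-\varpi\|\nabla f(x)\|^2+\frac{\sigma^2}2\Big(\frac{L\varpi^2}A+\dot A^2\Big).
$$

By convexity, this is at most $-\varpi\|\nabla f(x)\|^2+\sigma^2\dot A^2$. Since $\int\dot A^2\,\mathrm dt\le8\varpi\sqrt\kappa$, at the final time we have

$$
\mathbb E[\mathcal V]+\varpi\sigma^2\,\mathbb E[\mathcal E]\le2R^2 .
$$

Thus $\mathbb E[\mathcal E]\le16\sqrt\kappa$. The distance bound follows from $\mathcal V\ge8\|x-x^\star\|^2$ at the final time.

For general $F$, let $\gamma:=1/(2L)$, $K:=\lceil8\kappa\rceil$, and $h:=3K\gamma^2\sigma^2/R^2$. Holding a query for time $h$ gives an unbiased estimate $\hat F$ of the field, with mean-square error $\sigma^2/h$. Starting from $z_1=x_0$, perform the steps

$$
x_k=z_k-\gamma\hat F(z_k),\qquad z_{k+1}=z_k-\gamma\hat F(x_k),\qquad k=1,\dots,K .
$$

Expanding the square gives

$$
\begin{aligned}
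\mathbb E\|z_{k+1}-x^\star\|^2=\mathbb E\Big[&\|z_k-x^\star\|^2-2\gamma F(x_k)^T(x_k-x^\star)\\
&+\gamma^2\|F(x_k)-\hat F(z_k)\|^2-\gamma^2\|\hat F(z_k)\|^2\Big]+\frac{\gamma^2\sigma^2}h .
\end{aligned}
$$

Lipschitz continuity yields $\mathbb E\|F(x_k)-\hat F(z_k)\|^2\le\frac12\mathbb E\|\hat F(z_k)\|^2+2\sigma^2/h$. Summing over $k$ and using strong monotonicity,

$$
2\gamma m\sum_k\mathbb E\|x_k-x^\star\|^2+\frac{\gamma^2}2\sum_k\mathbb E\|\hat F(z_k)\|^2\le2R^2 .
$$

The average of the points $x_k$ therefore has mean-square error at most $R^2/(\gamma mK)\le R^2/4$. Moreover, $\mathbb E\|F(z_k)\|^2\le\mathbb E\|\hat F(z_k)\|^2$ and $\mathbb E\|F(x_k)\|^2\le\frac94\mathbb E\|\hat F(z_k)\|^2$. Hence $\mathbb E[\mathcal E]\le13hR^2/(\gamma\sigma)^2=39K$. ∎

*Proof of Theorem 3:* For $\mathcal N$, run $\mathrm dx=-\gamma\,\mathrm dY$ from the origin. Itô's formula gives $JT\le\Delta/\gamma+\gamma L\sigma^2T/2$. The best choice of $\gamma$ yields $JT\le\sigma^2\sqrt{2\bar T}$.

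For $\mathcal C$ and $\mathcal M$, let $a$ be as in Lemma 1, and write $\|\cdot\|_{\rm rms}$ for the root-mean-square norm. Fix $\mu\in(0,L]$ and a possibly random point $w_0$ with $\|w_0-x^\star\|_{\rm rms}\le R$. Set $m_0:=0$, $m_i:=(3/2)^i\mu$ for $i\ge1$, and $R_i:=2^{-i}R$. Let $p$ be the first index with $m_p\ge L$.

Starting from $F^0:=F$ and $x_0^\star:=x^\star$, define

$$
F^i(x):=F^{i-1}(x)+(m_i-m_{i-1})(x-w_{i-1}),\qquad i=1,\dots,p,
$$

and let $x_i^\star$ be the zero of $F^i$. The field $F^i$ is $m_i$-strongly monotone and $(5L/2)$-Lipschitz. Its noisy observations can be computed from (2). In phase $i$, apply Lemma 1 to $F^i$ from $w_{i-1}$ with radius $R_{i-1}$, and call the result $w_i$. After phase $p$, hold the query at $w_p$. The procedure is stopped at time $T$, whichever phase is running.

Monotonicity of $F^{i-1}$ gives $(w_{i-1}-x_i^\star)^T(x_i^\star-x_{i-1}^\star)\ge0$. Therefore,

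$$
\|w_{i-1}-x_i^\star\|^2+\|x_i^\star-x_{i-1}^\star\|^2\le\|w_{i-1}-x_{i-1}^\star\|^2 .\tag{17}
$$

By induction, Lemma 1 applies in every phase, and $\|w_i-x_i^\star\|_{\rm rms}\le R_i$. Inequality (17) also gives $\|x_i^\star-w_{j-1}\|_{\rm rms}\le2R_{j-1}$ for $j\le i$. Consequently,

$$
\|F(x_i^\star)\|_{\rm rms}\le\sum_{j\le i}2m_jR_{j-1}\le12\mu R,\qquad
\|F(w_p)\|_{\rm rms}\le12\mu R+LR_p\le13\mu R .
$$

Since $F(x)=F^i(x)-m_i(x-x_i^\star)+F(x_i^\star)$, strong monotonicity of $F^i$ implies

$$
\|F(x)\|\le2\|F^i(x)\|+\|F(x_i^\star)\| .
$$

The phases have deterministic durations, and $\sum_i(L/m_i)^a=O((L/\mu)^a)$. Summing the bounds of Lemma 1 yields

$$
JT\le C\big(\sigma^2(L/\mu)^a+T\mu^2R^2\big).\tag{18}
$$

Taking $w_0=0$ and $\mu=L\bar T^{-1/(2+a)}$ gives $JT\le C\sigma^2\bar T^{a/(2+a)}$. This is the first term of each minimum in (7).

If $m>0$, first apply Lemma 1 to $F$ a total of $k$ times, which reduces the radius to $2^{-k}R$. Then run the preceding procedure with $\mu=m$. By (18),

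$$
JT\le C\sigma^2\big((k+1)\kappa^a+4^{-k}\bar T/\kappa^2\big).
$$

The choice $k=\lceil\log_4(2+\bar T/\kappa^{2+a})\rceil$ gives the second term of each minimum in (7). ∎

## References

[1] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[2] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer Academic Publishers, 2004.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, pp. 71–120, 2020.

[4] W. Su, S. Boyd, and E. J. Candès, "A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights," *J. Mach. Learn. Res.*, vol. 17, 2016.

[5] M. Muehlebach and M. I. Jordan, "Continuous-time lower bounds for gradient-based algorithms," in *Proc. ICML*, 2020.

[6] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Tradeoffs between convergence rate and noise amplification for momentum-based accelerated optimization algorithms," 2022, arXiv:2209.11920.

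[7] B. Van Scoy and L. Lessard, "The speed-robustness trade-off for first-order methods with additive gradient noise," 2021, arXiv:2109.05059.

[8] S. Samuelson, H. Mohammadi, and M. R. Jovanović, "Performance of noisy higher-order accelerated gradient flow dynamics for strongly convex quadratic optimization problems," in *Proc. American Control Conference*, 2023.

[9] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[10] M. Simchowitz, "On the randomized complexity of minimizing a convex quadratic function," 2018, arXiv:1807.09386.

[11] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," 2026, arXiv:2602.04842.

[12] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, no. 6, pp. 1196–1221, 1979.

[13] M. Raginsky and A. Rakhlin, "Information-based complexity, feedback and dynamics in convex programming," *IEEE Trans. Inf. Theory*, vol. 57, no. 10, pp. 7036–7056, 2011.

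[14] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," in *Proc. COLT*, 2019.

[15] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, vol. 23, no. 4, p. 2341–2368, 2013.

[16] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," in *Proc. ICML*, 2020.

[17] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, pp. 165–214, 2023.

[18] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

[19] M. Even, R. Berthier, F. Bach, N. Flammarion, P. Gaillard, H. Hendrikx, L. Massoulié, and A. Taylor, "A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip," in *Proc. NeurIPS*, 2021.

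[20] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[21] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *Proc. NeurIPS*, 2018.

[22] G. Lan, Y. Ouyang, and Z. Zhang, "Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization," 2023, arXiv:2310.12139.

[23] L. Chen and L. Luo, "Near-optimal algorithms for making the gradient small in stochastic minimax optimization," *J. Mach. Learn. Res.*, vol. 25, 2024.
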